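# On the Price of Corner-by-Corner Reasoning in Visibility-Based Target Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game in which a pursuer tries to keep an evader of speed $v_e$ in sight in a known, bounded, planar environment with polygonal obstacles. Both players are holonomic points with unlimited omnidirectional vision. The game is well understood around one corner, and we determine how much small sets of corners reveal about a whole environment. If a pursuer of speed $v$ can defend every two corners for a given time, then an explicit strategy of speed $\sqrt2\,v+2v_e$ defends all corners for that time. For every $\varepsilon>0$ there is a number $k$, depending only on $\varepsilon$, such that the same holds with $k$ corners and speed $(\sqrt2+\varepsilon)v$. No fixed number of corners gives a factor below $\sqrt2$, at any speed ratio, and single corners give no finite factor.

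## I. Introduction

A mobile camera that follows a person through a building, or a vehicle through a city, must anticipate every corner behind which its target could disappear. When the target is uncooperative, this is a zero-sum game whose payoff is the time until the line of sight breaks. Its difficulty lies in the interaction between corners, since a move that defends one corner may expose another.

The tracking problem was introduced in [2]. Bhattacharya and Hutchinson [3] analyze one corner and derive sufficient conditions for escape and for tracking in general environments, with a gap between the two. Zou, Emadi and Bhattacharya [1] treat tracking around a corner as a state-constrained control problem, and [4] continues that analysis. Other work uses a stronger, region-based notion of visibility [5], [6], or computes open-loop [7] and feedback [8] values numerically. For general environments, [1] proposes to combine single-corner solutions with a vector toward the evader. Its authors observe that the guarantee is then lost, and they leave open how corner solutions can serve as building blocks. We address that question.

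The closest mathematical precedent is the finiteness principle of Fefferman and Shvartsman [9]. Up to a constant factor, it reduces the existence of a Lipschitz selection of a convex-valued map to subsets of bounded size. Our nested sets $K_j$, and the use of Helly's theorem to pass between them, are modeled on [9]–[11]. Those results concern selections with values in a normed space. Here the pursuer moves among obstacles and chooses its path causally, and we determine the sharp factor. Nonpositive curvature was used for pursuit in [12], and the universal cover for path planning in [13].

Let $T^*(v)$ be the optimal tracking time at pursuer speed $v$. We define an upper bound $T_k(v)$ from escape plans that involve at most $k$ corners and $2k-1$ shortest-path runs. In the model of Section II, we make three contributions. First, a strategy assembled from single-corner data gives
$$T^*(v)\le T_2(v)\le T^*(\sqrt2\,v+2v_e).$$
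Second, for $k=\exp(O(\varepsilon^{-3}))$,
$$T^*(v)\le T_k(v)\le T^*\big((\sqrt2+\varepsilon)v\big).$$
Both results allow any number of obstacles, any speed ratio, and finite or infinite tracking times. Third, we show that $\sqrt2$ is optimal in both. In the first, two corners cannot be replaced by one, and a term proportional to $v_e$ is necessary.

Section II defines the game, and Section III develops the geometry. Sections IV and V prove the two guarantees, Section VI gives the lower bounds, and Section VII concludes.

## II. Problem Statement

The free space is a compact connected planar region bounded by finitely many disjoint simple closed polygons. A *corner* is a vertex whose free angle exceeds $\pi$. We assume that there is one, since otherwise the free space is convex. Two points see each other if the segment joining them lies in the free space, so grazing is allowed.

The players start at mutually visible points $p_0$ and $e_0$. The evader follows any $v_e$-Lipschitz path, where $v_e>0$. A *strategy of speed $v>0$* assigns to each evader path a $v$-Lipschitz pursuer path, whose part up to time $t$ depends only on the evader's path up to time $t$. The value $T^*(v)\in[0,\infty]$ is the supremum of the $T$ for which some such strategy always maintains visibility on $[0,T]$.

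### A. The string between the players

Let $Y$ be the universal cover of the free space, with its path metric $d$. For a simple polygon, $Y$ is the polygon itself. By the Cartan–Hadamard theorem, $Y$ is a CAT(0) space [14, II.4], and its closed balls $B(z,r)$ are compact. Two points are joined by a unique geodesic $[p,q]$, which depends continuously on its endpoints. Every local geodesic is a geodesic, and geodesics are polygonal paths that bend only at corners.

Lift the initial line of sight, and then both players' paths, to $Y$. The geodesic between the lifted players is a taut string joining them. Visibility holds throughout $[0,T]$ exactly when this string stays straight, because a continuous family of sight segments lifts to $Y$. From now on we work in $Y$, and "$p$ sees $x$" means that $[p,x]$ is straight.

For a corner $c$ and a point $y$ of $Y$, put
$$H_c(y)=\{q:\ [y,q]\text{ does not bend at }c\}.$$
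Thus $q$ sees $y$ if and only if $q\in H_c(y)$ for every $c$.

### B. Corner games and escape plans

For a set $S$ of corners of the free space, the *$S$-game* ends only when the string bends at a lift of a corner in $S$. All obstacles still restrict motion. Let $T_k^{\rm cor}(v)$ be the least value of an $S$-game with $|S|\le k$.

Our guarantees need less than winning these games. A *state* is a pair $(x,t)$ consisting of an evader position and a time. Write $(x,t)\preceq(x',t')$ if $d(x,x')\le v_e(t'-t)$.

A *plan* $\Pi$ at a state $\omega$ is a finite rooted tree, possibly a single node, labeled by states. The root has label $\omega$, each parent precedes its children in the order $\preceq$, and each leaf also carries a corner. The *size* of $\Pi$ is its number of leaves. A *reply of speed $v$* assigns a point of $Y$ to each node so that:

- a parent and a child, with times $t$ and $t'$, receive points at most $v(t'-t)$ apart;
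- a leaf with position $y$ and corner $c$ receives a point of $H_c(y)$.

Let $W^v(\Pi)$ be the set of points assigned to the root by replies. Define $T_k(v)$ as the supremum of the $T$ such that $p_0\in W^v(\Pi)$ for every plan at $(e_0,0)$ with size at most $k$ and times at most $T$.

Nonroot nodes with one child can be suppressed, so $2k-1$ edges suffice. For $k=2$, the evader runs to a fork and then to one of two hiding places, and only one corner is checked at each.

**Proposition 1.** $T^*(v)\le T_k^{\rm cor}(v)\le T_k(v)$.

*Proof.* The first inequality is immediate. For the second, take a plan of size at most $k$ whose times are less than $T_k^{\rm cor}(v)$, and a strategy that defends its corners until its last time. For each node, let the evader pass through the states leading to that node, at constant speed along geodesics. Assign to the node the pursuer's position at the node's time. Since the strategy depends only on the past, this is a reply. ∎

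## III. Geometry of Tracking Around a Corner

Write $[p,q]_\theta$ for the point at fraction $\theta$ of the way from $p$ to $q$, and $N_r(A)$ for the closed $r$-neighborhood of $A$. Convexity always refers to geodesics. In a CAT(0) space, the distance to a nonempty closed convex set is a convex function, and
$$d([p,q]_\theta,[p',q']_\theta)\le(1-\theta)d(p,p')+\theta\,d(q,q') \tag{1}$$
[14, II.2]. Moreover, if $a'\in[z,a]$, $b'\in[z,b]$ and $|\cdot|=d(z,\cdot)$, then
$$d(a',b')^2-(|a'|-|b'|)^2\le d(a,b)^2-(|a|-|b|)^2. \tag{2}$$
Indeed, if $\psi$ is the comparison angle at $z$, the right side equals $4|a||b|\sin^2(\psi/2)$ and the left side is at most $4|a'||b'|\sin^2(\psi/2)$.

### A. Convexity of a corner constraint

**Proposition 2.** *The sets $H_c(y)$ and $W^v(\Pi)$ are closed and convex. Visibility is a closed relation.*

*Proof.* Let $\Theta\in(\pi,2\pi)$ be the free angle at $c$. For $z\ne c$, let $\vartheta(z)\in[0,\Theta]$ be the direction in which $[c,z]$ leaves $c$. This function is continuous. The geodesic $[y,q]$ bends at $c$ exactly when $y,q\ne c$ and $|\vartheta(y)-\vartheta(q)|>\pi$. This is an open condition, so $H_c(y)$ and the visibility relation are closed.

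We have $H_c(c)=Y$. For $y\neq c$, assume by symmetry that $\vartheta(y)\le\Theta/2$. The complement of $H_c(y)$ is then
$$U=\{z\ne c:\vartheta(z)>\vartheta(y)+\pi\}.$$
Suppose that $U$ is nonempty, and let $\ell\subset H_c(y)$ be the maximal straight segment from $c$ in direction $\vartheta(y)+\pi$.

A point $z\neq c$ of $\overline U\setminus U$ has $\vartheta(z)=\vartheta(y)+\pi$. If $[c,z]$ bent at some corner, all geodesics from $c$ to nearby points would bend there too. Then $\vartheta$ would be constant near $z$, which is impossible. Hence $\overline U\setminus U\subset\ell$. A geodesic that entered and left $U$ would join two points of $\ell$ outside $\ell$, contradicting uniqueness. So $H_c(y)$ is convex.

Finally, if the root of $\Pi$ has time $t$ and its children carry subplans $\Pi_i$ with times $t_i$, then
$$W^v(\Pi)=\bigcap_i N_{v(t_i-t)}\big(W^v(\Pi_i)\big). \tag{3}$$
The claim for $W^v(\Pi)$ follows by induction. ∎

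The segment $\ell$ corresponds to the pursuer's half of a terminal line in [1].

### B. Two intersection properties

In a CAT(0) space of dimension two, finitely many convex sets have a common point whenever every three do [15, Theorem 1.1]. This extends to infinite families of closed convex sets with one compact member. We call it Helly's theorem.

On a metric circle $S(z,r)=\{q:d(z,q)=r\}$, pairs can suffice. A *continuum* is a nonempty compact connected set.

**Proposition 3.** *Let $r>0$, and let $B_1,B_2$ be closed balls not containing $z$. Any family of pairwise intersecting continua in $S(z,r)\cap(B_1\cup B_2)$ has a common point.*

*Proof.* The set $S(z,r)$ lies in finitely many circular arcs, centered at $z$ or at corners. It therefore lies in a finite graph.

Suppose that $S(z,r)\cap(B_1\cup B_2)$ contains a simple closed curve. Since $Y$ is a simply connected surface, the curve bounds a disc whose interior avoids $\partial Y$. If $z$ were outside the disc, a geodesic from $z$ to an interior point could be prolonged straight until it met the curve again, at distance greater than $r$. So $z$ is inside, and the curve has points in every direction from $z$.

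By comparison, the direction from $z$ to any point of $B_i$ makes an acute angle with the direction to its center. Two open half-circles do not cover a circle, so we have a contradiction.

The union of finitely many of the continua is therefore a tree. Pairwise intersecting subtrees of a tree have a common point, and compactness extends this to the whole family. ∎

### C. Sampled strategies

Divide a time interval into $n$ steps of length $\delta$. A *sampled strategy of speed $\mu$* observes the evader at each sampling time and then moves the pursuer by at most $\mu\delta$. It *tracks* if the new position always sees the position just observed.

**Proposition 4.** *If sampled strategies of speed $\mu$ track on $[t_0,T]$ from given initial positions for all large $n$, then a strategy of speed $\mu$ maintains visibility throughout $[t_0,T]$.*

*Proof.* Interpolate each sampled path geodesically, with a delay of one step. This gives $\mu$-Lipschitz paths that depend only on the past. Take their pointwise limit along one fixed nonprincipal ultrafilter, the same for all evader paths. The limit exists because balls are compact. It is $\mu$-Lipschitz and depends only on the past. Since visibility is closed and $\delta\to0$, it sees the evader at all times. ∎

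The same limit, taken over horizons, shows that a single strategy tracks forever when $T^*(\mu)=\infty$.

## IV. Target Tracking in a General Environment

We now combine corner constraints into a strategy. As in [1], the pursuer both approaches the evader and responds to corners. Each corner supplies connected sets of acceptable positions on a shrinking circle about the evader, and the pursuer stays in their intersection.

### A. The strategy

Let $L=d(p_0,e_0)$, fix a horizon $T$, and set
$$\mu=\sqrt2\,v+2v_e,\qquad r(t)=L-(v+v_e)t.$$
A *threat* is a triple $\alpha=(y,s,c)$ with $s\le T$. It represents the evader hiding at $y$ behind the corner $c$ at time $s$. It is *live* at the state $(x,t)$ if $(x,t)\preceq(y,s)$. The positions at time $t$ from which a pursuer of speed $v$, started at $p_0$, could answer it form the compact convex set
$$Q_\alpha(t)=B(p_0,vt)\cap N_{v(s-t)}\big(H_c(y)\big).$$

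Suppose that the evader is at $x$ and $r(t)>0$. For $d(x,q)\ge r(t)$, let $\pi_t(q)$ be the point of $[x,q]$ at distance $r(t)$ from $x$. This map is continuous, and its domain contains $B(p_0,vt)$. Call $I_\alpha(t)=\pi_t(Q_\alpha(t))$ the *shadow* of $\alpha$. Each shadow concerns only one corner.

At each sampling time, the pursuer acts as follows.

1. If the evader is within $\mu\delta$, move onto it and copy its motion thereafter.
2. Otherwise, move to a nearest common point of the shadows of all live threats.

### B. The guarantee

**Theorem 1.** *For every environment and initial position of Section II, and all $v,v_e>0$,*
$$T^*(v)\le T_2^{\rm cor}(v)\le T_2(v)\le T^*(\sqrt2\,v+2v_e).$$
*Moreover, if $T_2(v)>L/(v+v_e)$, then $T^*(\sqrt2\,v+2v_e)=\infty$.*

*Proof.* We may assume $L>0$. Fix $T<T_2(v)$. We show by induction that, until rule 1 applies, the pursuer can stay in all live shadows with steps of length at most $\mu\delta$. At time $0$, every live shadow is $\{p_0\}$.

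This invariant implies visibility. Indeed, $(x,t,c)$ is live at $(x,t)$ for every $c$. The pursuer therefore lies on a geodesic from $x$ to a point of $H_c(x)$, and so lies in $H_c(x)$.

Let the pursuer be at $p$, and let the evader move from $(x,t)$ to $(x',t')$, where $t'=t+\delta$. Write $r=r(t)$ and $r'=r(t')$. Suppose that rule 1 does not apply. Then $r=d(p,x)>(\mu-v_e)\delta$, so $r'>0$.

*Any two new shadows meet.* Let $\alpha$ and $\beta$ be live at $(x',t')$. The plan that runs from $(e_0,0)$ to $(x',t')$ and forks to $\alpha$ and $\beta$ has a reply from $p_0$. Its value at the fork lies in $Q_\alpha(t')\cap Q_\beta(t')$. Thus the new live shadows are pairwise intersecting continua.

*One continuum meets all of them.* Let $\Sigma$ be the union of the geodesics $[p,q]$ over all $q\in B(p_0,vt)$ with $p\in[x,q]$. This is a continuum, and $p\in[x,q]$ for all $q\in\Sigma$. Every point of $N_{v\delta}(\Sigma)$ is at distance at least $r'$ from $x'$. Hence
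$$A=\pi_{t'}\big(N_{v\delta}(\Sigma)\big)$$
is a continuum. A threat $\alpha$ that is live now was live before, so $Q_\alpha(t)$ contains a point of $\Sigma$. Moving that point at most $v\delta$ toward $H_c(y)$ gives a point of $Q_\alpha(t')$. Thus $A$ meets $I_\alpha(t')$.

*This continuum is within reach.* Take $q\in\Sigma$ and $q'\in B(q,v\delta)$, and put $r_1=r-v_e\delta$. Let $p_1\in[x,q]$ be at distance $r_1$ from $x$, and let $p_2\in[x',q]$ be at distance $r_1$ from $x'$. Then $d(p,p_1)=v_e\delta$. Inequality (2) with apex $q$ gives $d(p_1,p_2)\le d(x,x')\le v_e\delta$. With apex $x'$, it gives
$$d(p_2,\pi_{t'}(q'))^2\le(r_1-r')^2+d(q,q')^2\le2(v\delta)^2.$$
Consequently $A\subset B(p,\mu\delta)$.

Neither $B(p,\mu\delta)$ nor $B(p_0,vt')$ contains $x'$. Every point of $A$ or of a shadow has the same direction from $x'$ as a point of one of these balls. The proof of Proposition 3 uses the balls only through these directions, so it applies here. It gives a point of $A$ in all live shadows, which completes the induction.

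Propositions 1 and 4 now give the inequalities. If $T_2(v)>L/(v+v_e)$, choose $T$ between these numbers. For small $\delta$, rule 1 must apply before time $T$, since $r'>0$ whenever it does not. Tracking then continues for any horizon. ∎

The pursuer need not compute $T_2(v)$. At each step it can take the largest $T'\le\infty$ for which the live shadows with $s<T'$ have a common point within distance $\mu\delta$, and move to such a point. A largest $T'$ exists by compactness, and the induction gives $T'\ge T_2(v)$ at all sampling times before $T_2(v)$. Pairs of corners thus enter only the analysis.

## V. Tracking at Every Speed Ratio

The term $2v_e$ weakens Theorem 1 for slow pursuers. Larger plans remove it.

**Theorem 2.** *For every $0<\varepsilon\le1$ there is an integer $k=\exp(O(\varepsilon^{-3}))$, depending only on $\varepsilon$, such that for every environment and initial position of Section II, and all $v,v_e>0$,*
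$$T^*(v)\le T_k^{\rm cor}(v)\le T_k(v)\le T^*\big((\sqrt2+\varepsilon)v\big).$$

We first construct nested safe sets and show that speed close to $\sqrt2\,v$ keeps the pursuer safe for a limited time. We then prove the theorem with a crude constant. That result makes the diameters of the safe sets comparable, which allows the short strategies to be joined at little extra speed.

### A. Nested safe sets

Fix a finite horizon $T$, which bounds all times in this section. For $j\ge0$, define
$$K_j^v(\omega)=\bigcap\{W^v(\Pi):\Pi\text{ is a plan at }\omega\text{ of size at most }3^j\}.$$
These sets are closed and convex. They decrease with $j$ and increase with $v$. Every point of $K_0^v(x,t)$ sees $x$, so they are compact. Along a play we write $K_j(t)$ for $K^v_j(e(t),t)$ when the speed is clear.

**Proposition 5.**

*(a) Let $\omega\preceq\omega'$ be $\tau$ apart in time. If $p\in K_{j+1}^v(\omega)$, then $K_j^v(\omega')$ meets $B(p,v\tau)$. Consequently, if $K_{j+1}^v(\omega)$ is nonempty,*
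$$\operatorname{diam}K_j^v(\omega')\ge\operatorname{diam}K_{j+1}^v(\omega)-2v\tau.$$

*(b) If $p\in K_j^v(\omega)$, $q\in K_j^{v'}(\omega)$ and $0\le\theta\le1$, then $[p,q]_\theta\in K_j^{(1-\theta)v+\theta v'}(\omega)$.*

*Proof.* (a) Join any three plans at $\omega'$ of size at most $3^j$, and add an edge from $\omega$. The resulting plan has size at most $3^{j+1}$, so it has a reply from $p$. Hence the three sets $W^v$ have a common point in $B(p,v\tau)$. Apply Helly's theorem.

(b) Interpolate two replies node by node, using (1) and Proposition 2. ∎

### B. Tracking for a limited time

**Proposition 6.** *Let $0<\eta\le1/10$ and $p_*\in K_{j+1}^v(\omega)$. Let $\tau$ be a positive multiple of $\delta$ such that*
$$\tau=\delta\qquad\text{or}\qquad v\tau\le\tfrac\eta2\operatorname{diam}K_{j+1}^v(\omega).$$
*Then a sampled strategy of speed $(\sqrt2+5\eta)v$, started at $p_*$, stays in $K_j^v$ for time $\tau$, or until the horizon if that comes first.*

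*Proof.* The case $\tau=\delta$ is Proposition 5(a). Otherwise, choose $z\in K_{j+1}^v(\omega)$ such that $R=d(z,p_*)$ is at least half the diameter. Then $v\tau\le\eta R$. Put $h=v\delta$ and $\varphi=d(z,\cdot)$.

After $i$ steps, with $\ell=ih$, we maintain two properties of the pursuer's position $p$:

- $\varphi(p)=R-\ell$;
- for every plan $\Pi$ of size at most $3^j$ at the current state, $p$ lies on a geodesic from $W^v(\Pi)\cap B(z,\ell)$ to $W^v(\Pi)\cap B(p_*,\ell)$.

Both hold initially. By convexity, the second implies $p\in K_j^v$.

For the next step, put $\ell'=\ell+h\le\eta R$ and $r'=R-\ell'$. For $a\in B(z,\ell')$ and $\varphi(b)\ge r'$, let $f(a,b)$ be the point of $[a,b]$ where $\varphi=r'$. This point is unique because $\varphi$ is convex and $\varphi(a)<r'$. Hence $f$ is continuous. We claim that, for $s>0$,
$$\varphi(o)=r'+s,\quad b\in B(o,s)\quad\Longrightarrow\quad d(o,f(a,b))\le(\sqrt2+5\eta)s. \tag{4}$$

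Write $w=f(a,b)=[b,a]_\theta$. Convexity of $\varphi$ gives
$$\theta\le\frac{\varphi(b)-r'}{\varphi(b)-\varphi(a)}\le\frac{2s}{R-2\ell'}.$$
By (1), the point $w_1=[b,z]_\theta$ satisfies $d(w,w_1)\le\theta\ell'\le\frac52\eta s$. Let $w_2\in[z,b]$ have $\varphi(w_2)=r'$. Then
$$d(w_1,w_2)=|\varphi(w_1)-\varphi(w)|\le\tfrac52\eta s.$$
Finally, (2) gives $d(o,w_2)^2\le s^2+d(o,b)^2\le2s^2$. This proves (4).

For each plan $\Pi$ of size at most $3^j$ at the new state, set
$$I_\Pi=f\Big(\big(W^v(\Pi)\cap B(z,\ell')\big)\times\big(W^v(\Pi)\cap B(p_*,\ell')\big)\Big),$$
and let $A=f\big(B(z,\ell')\times B(p,h)\big)$. By Proposition 5(a), the new set $K_j^v$ meets both $B(z,\ell')$ and $B(p_*,\ell')$. So the $I_\Pi$ are continua with a common point.

The continuum $A$ meets every $I_\Pi$. To see this, add to $\Pi$ an edge from the previous state. By (3), the extended plan has the set $N_h(W^v(\Pi))$. The invariant gives a geodesic $[a,b]\ni p$ with both ends in this set, where $a\in B(z,\ell)$ and $b\in B(p_*,\ell)$. Move its ends by at most $h$ to points $a',b'\in W^v(\Pi)$. By (1), some $\tilde p\in[a',b']$ lies within $h$ of $p$. Since $\varphi(\tilde p)\ge r'$, we get
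$$f(a',b')=f(a',\tilde p)\in I_\Pi\cap A.$$

By (4), $A\subset B(p,(\sqrt2+5\eta)h)$ and $I_\Pi\subset B(p_*,2\ell')$. Neither ball contains $z$. Proposition 3 gives a point of $A$ in every $I_\Pi$. Moving there preserves both properties. ∎

### C. A constant factor

The pursuer can simulate virtual pursuers and move between them. Suppose that $P$ and $P'$ have speed at most $\mu$ and stay within distance $\Delta$ of each other. If $\theta$ changes at rate at most $\beta$, then by (1),
$$[P,P']_\theta\text{ has speed at most }\mu+\beta\Delta. \tag{5}$$
This point lies in every convex set that contains $P$ and $P'$.

**Proposition 7.** *From any $p\in K_5^v(\omega)$, a strategy of speed $150v$ tracks until the horizon. Hence $K_5^v(\omega)\subset K_j^{150v}(\omega)$ for every $j$.*

*Proof.* Rescale time so that $v=1$, and let $t_0$ be the time of $\omega$. By Proposition 5(a), $K_4(t)$ is nonempty throughout every play.

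We define durations $\rho_n\in\{\delta,2\delta,4\delta,\dots\}$, times $t_{n+1}=t_n+\rho_n$, and a point called the anchor. Initially $\rho_0=\delta$ and the anchor is $p$. At time $t_n$ there are two cases.

- If the anchor is within $132\rho_n$ of $K_4(t_n)$, call $n$ *near*. Reset the anchor to its nearest point in $K_4(t_n)$, and put $\rho_{n+1}=\max(\delta,\rho_n/2)$.
- Otherwise, call $n$ *far*. Keep the anchor, and put $\rho_{n+1}=2\rho_n$.

After this update, let $g_n$ be the point of $K_3(t_n)$ nearest to the anchor.

Just before the update at $t_n$, the anchor is at most $2\rho_n$ old. Indeed, its age is $\rho_{n-1}\le2\rho_n$ after a near index, and by induction at most $3\rho_{n-1}<2\rho_n$ after a far one. By Proposition 5(a), $g_n$ is within $2\rho_n$ of the updated anchor. In either case it is within $132\rho_n$ of the previous anchor. Therefore
$$d(g_{n-1},g_n)\le2\rho_{n-1}+132\rho_n\le136\rho_n.$$

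We claim that a virtual pursuer $P_n$ of speed $2$, started at $g_n$ at time $t_n$, can stay in $K_0$ for time $3\rho_n$. If $\rho_n=\delta$, apply Proposition 5(a) three times.

If $\rho_n>\delta$, let $i<n$ be the last far index. Then $\operatorname{diam}K_3(t_i)\ge130\rho_i$, because $K_3(t_i)$ contains both $g_i$ and $K_4(t_i)$. From $\rho_{i+1}=2\rho_i$ to $\rho_n$, the durations halve at every step. Thus $t_n-t_i\le5\rho_i$ and $\rho_n\le2\rho_i$, and so
$$\operatorname{diam}K_2(t_n)\ge120\rho_i\ge60\rho_n.$$
Proposition 6 with $\eta=1/10$ proves the claim.

Since $\rho_n+\rho_{n+1}\le3\rho_n$, the path $P_n$ is defined on $[t_n,t_{n+2}]$, truncated at the horizon. The real pursuer follows $P_0$ on $[t_0,t_1]$. On each later interval $[t_n,t_{n+1}]$ it follows $[P_{n-1},P_n]_\theta$, with $\theta$ increasing linearly from $0$ to $1$. There the two virtual pursuers are at most
$$136\rho_n+2\rho_{n-1}+4\rho_n\le144\rho_n$$
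apart. By (5), the real pursuer has speed at most $146$, and it stays in $K_0$.

Proposition 4 gives a continuous strategy. As in Proposition 1, this strategy supplies a reply to every plan at $\omega$. ∎

### D. The sharp factor

*Proof of Theorem 2.* Set
$$\eta=\varepsilon/10,\qquad u=(1+\eta)v,\qquad N=\lceil1313\,\eta^{-3}\rceil,\qquad m=2N+5,\qquad k=3^{m+1}.$$
Fix $T<T_k(v)$. Then $p_0\in K_{m+1}^v(e_0,0)$, so $K_m^v(t)$ is nonempty throughout every play.

We first compare diameters. Take $g\in K_m^v(t)$, and choose $z\in K_5^u(t)$ with $d(g,z)\ge\frac12\operatorname{diam}K_5^u(t)$. Proposition 7 gives $z\in K_m^{165v}(t)$. By Proposition 5(b), both $g$ and $[g,z]_{\eta/164}$ lie in $K_m^u(t)$. Hence
$$\operatorname{diam}K_5^u(t)\le\frac{328}{\eta}\operatorname{diam}K_m^u(t). \tag{6}$$

From here on, all safe sets refer to speed $u$. Divide the play into *stages*. At the start of a stage, let $D=\operatorname{diam}K_m(t)$. Its duration $\tau$ is the largest positive multiple of $\delta$ with $u\tau\le\eta D/2$, or $\delta$ if there is none. In both cases $u\tau\ge\eta D/4$, so (6) gives
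$$\operatorname{diam}K_5(t)\le1312\,u\tau/\eta^2. \tag{7}$$
For $j<m$, the set $K_{j+1}(t)$ has diameter at least $D$. By Proposition 6, a virtual pursuer that starts the stage in $K_{j+1}$ can therefore stay in $K_j$ throughout it, at speed $(\sqrt2+5\eta)u\le2u$.

Group the stages into *rounds* of $N$. We arrange that the real pursuer begins every round in $K_{m-N}$, which is true at time $0$. At the start of a round, place a virtual pursuer $P$ at the real pursuer's position and another, $P'$, at any point of $K_m$. Each loses one level per stage. Thus both stay in $K_{m-2N}=K_5$, and $P'$ ends the round in $K_{m-N}$.

The real pursuer follows $[P,P']_\theta$, where $\theta$ starts at $0$ and increases linearly by $1/N$ during each stage. It stays in $K_5$, so it sees the evader. It ends the round at $P'\in K_{m-N}$, as required.

By (7), during a stage the virtual pursuers are at most
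$$1312\,u\tau/\eta^2+4u\tau\le1313\,u\tau/\eta^2$$
apart. By (5), the real pursuer's speed is at most
$$(\sqrt2+5\eta)u+\frac{1313\,u}{N\eta^2}\le(\sqrt2+6\eta)(1+\eta)v\le(\sqrt2+\varepsilon)v.$$
Propositions 1 and 4 complete the proof. ∎

## VI. Limits of Corner-Based Tracking

The lower bounds hold even when the selected corners are defended at all times. By Proposition 1, they hold for plans as well.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $v,v_e>0$, each of the following occurs in some simple polygon with suitable initial positions.*

*(a) For any given $k\ge1$ and $0<\mu<\sqrt2\,v$: $T_k^{\rm cor}(v)=\infty$ and $T^*(\mu)<\infty$.*

*(b) For any given $\mu>0$: $T_1^{\rm cor}(v)=\infty$ and $T^*(\mu)<\infty$.*

*(c) $T_2^{\rm cor}(v)=\infty$ and $T^*(c_0v_e)<\infty$.*

*Proof.* Rescale time so that $v=1$, and write $a=v_e$. We use a rectangular room $[-X,X]\times[0,M]$ with triangular notches attached above its ceiling.

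A notch has two corners, the ends of its mouth. Its *cone* is the convex cone with apex at its tip, spanned by its walls. A pursuer that sees the tip lies in the cone. If a pursuer below the ceiling sees the whole mouth, the string to a point of the notch can bend only at the notch's own corners. If this pursuer also lies in the cone, it sees the whole notch.

A notch of *type* $(\xi,\sigma,b)$, with $\sigma=\pm1$ and size $\nu$, has its mouth between $(\xi,M)$ and $(\xi+\sigma\nu,M)$. Its tip lies at distance $\nu$ beyond $(\xi,M)$ on the line from $(b,0)$. As $M\to\infty$, one side of its cone tends to the vertical line through $(b,0)$, and the other leaves every bounded set. Given a bounded set and $\kappa>0$, we therefore have, for large $M$ and all $p=(x_p,y_p)$ in that set,
$$\sigma(x_p-b)\ge\kappa\ \Longrightarrow\ p\text{ is in the cone}\ \Longrightarrow\ \sigma(x_p-b)\ge-\kappa. \tag{8}$$
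In (a) and (b), $M$ is chosen last.

*(a)* We force the pursuer to climb a shaft while zigzagging across it. Choose $0<\kappa<1/3$ and an integer $N>k$ such that
$$2\sqrt2\,(N-k)(1-3\kappa)>\mu(2N+7).$$
Let $X=5+a(2N+10)$, and attach the shaft $[-2,2]\times[-2(N-k),0]$ below the room. Put $p_0=(0,-2(N-k))$ and $e_0=(0,M)$.

For $1\le j\le N$, let $\sigma_j=(-1)^j$ and add a notch of type $(2ja,\sigma_j,\sigma_j(1-2\kappa))$. Add a last notch of type $((2N+6)a,1,3)$. Take $\nu\le\min\{a\kappa,\ a/(2N+2)\}$.

The evader can run along the ceiling and visit all tips in order by time $2N+7$. By (8), a pursuer of speed $\mu$ that keeps it in sight has $\sigma_jx_p\ge1-3\kappa$ at the $j$th visit. At the last visit it has $x_p>2$, so it has left the shaft. Its horizontal variation is at least $2(N-1)(1-3\kappa)$, and its vertical variation is at least $2(N-k)$. The length of a path is at least the Euclidean norm of these two variations, which exceeds $\mu(2N+7)$. This contradiction shows that $T^*(\mu)<\infty$.

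Now fix a set $S$ of at most $k$ corners. Define a $1$-Lipschitz path $\gamma$ from $p_0$ as follows.

- On $[2j-1,2j+1]$, if notch $j$ has a corner in $S$, it moves horizontally to abscissa $\sigma_j$ and back. Otherwise it climbs at unit speed, stopping if it reaches the origin.
- On $[2N+2,2N+10]$, it moves from the origin to $(4,0)$ and back.
- At all other times it rests.

There are at least $N-k$ climbing intervals, so $\gamma$ does reach the origin by time $2N+1$. Place the pursuer at $\gamma(|e-e_0|/a)$, where $e$ is the evader's current position. This strategy has speed at most $1$.

For large $M$, every point of $\gamma$ sees every point of the room within distance $a(2N+10)$ of $e_0$, including all mouths. When the evader is farther from $e_0$, the pursuer is at the origin and sees the whole room and shaft. So the string can bend only at a corner of a notch that contains the evader.

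When the evader is in the notch at abscissa $\xi$, the argument of $\gamma$ is within $\kappa$ of $\xi/a$. If that notch has a corner in $S$, then (8) places the pursuer in its cone, and the string is straight. Thus the pursuer wins the $S$-game forever.

*(b)* Omit the shaft, and put $p_0=(0,0)$, $e_0=(0,M)$, $X=3+4a$ and $\kappa=1/2$. Choose $0<\zeta<\min\{1,1/(2\mu)\}$. Use two notches of size $a\zeta/4$, with types $(2a,-1,-1)$ and $((2+\zeta)a,1,1)$.

The evader can run to the first tip and then reach the second in less than $2\zeta$ more time. By (8), the pursuer would have to move at least $1>2\zeta\mu$ between these visits. So $T^*(\mu)<\infty$.

To defend a single corner, belonging to the notch with sign $\sigma$, place the pursuer at $(\sigma\min\{|e-e_0|/a,2\},0)$. It sees the whole room. It has $\sigma x_p\ge7/4$ whenever the evader is in that notch, so it then lies in the cone.

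*(c)* Take $M=1$, and fix three nonhorizontal lines that bound a triangle inside the room. Along each line, attach a notch whose tip is on the line and whose cone contains the part of the line in the room. Make the notches so thin that no point sees all three tips. Their cones still meet pairwise in the room.

The three regions that see the tips are compact and have no common point. Hence any path that meets all three has length at least some $\ell>0$. The evader can visit the tips along a path of some length $\Lambda$. For large $X$, neither number depends on $X$. Thus $T^*(c_0v_e)<\infty$ for $c_0=\ell/(2\Lambda)$.

Start the pursuer in the triangle and the evader at a far end of the room. Any two corners belong to at most two notches. If $X$ is large enough, the pursuer reaches a common point of their cones before the evader reaches any notch. It stays there and sees the room and both notches forever. ∎

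Part (a) shows that $\sqrt2$ is optimal in Theorem 2 at every speed ratio. Letting $v/v_e\to\infty$ shows that it is also optimal in Theorem 1, whatever multiple of $v_e$ is added.

## VII. Conclusion

For holonomic players in bounded planar polygonal environments, we showed that the optimal tracking time is controlled by boundedly many corners at a time. As the permitted number of corners grows, the speed factor needed to turn this local information into a global guarantee tends to exactly $\sqrt2$. Two corners already attain that factor up to an additive $2v_e$, through a strategy built from single-corner constraints. This gives a guaranteed form of the building-block approach proposed in [1], and identifies its limit.

The results are structural, and we claim no running-time bound. The best coefficient of $v_e$ in Theorem 1, the true dependence of $k$ on $\varepsilon$, and the case of nonholonomic players remain open.
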